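# Connectivity Training Aligns Homogeneous Networks with a Well-Trained Anchor

Claude

*Autonomous unpublished manuscript*

## Abstract

The FedGuCci method for federated learning rests on the hypothesis that linear mode connectivity (LMC) is transitive: networks trained to connect to a common anchor become connected to each other. The existing theory concerns random two-layer networks near the anchor and does not analyze training. We prove transitivity for gradient flow on the single-anchor FedGuCci objective, for homogeneous classifiers of any depth and width. The anchor must fit all the data and be trained sufficiently long, its smallest margins must have no convex kink, and data heterogeneity must lie below an angular threshold.

The mechanism is an implicit bias. Once a model of norm at most comparable to the anchor's is connected to it, training turns the model's weights toward the anchor's, up to an angle set by the heterogeneity. The convex hull of any number of such models then has zero training error, without permuting neurons. A connectivity weight logarithmic in the inverse anchor loss suffices in general, and any positive constant suffices for $C^1$ networks that start with an exponentially small objective. With the logarithmic weight, a warm-up using an arbitrarily small margin term establishes the initial connection from every initialization in a fixed ball. Examples show that the landscape itself is not transitive, that the angle is attained, and that the warm-up cannot be dropped.

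## 1 Introduction

Federated learning (FL) averages the weights of separately trained networks, so it needs low loss between them. For two networks this property is **linear mode connectivity** [8], and for many it is called **group connectivity** [13]. Independent runs usually lack it, partly because they place the same features in different neurons [1, 6].

Li et al. [13] proposed a remedy that needs no communication between the runs. Each client adds a *connectivity loss*, the average loss on the segment from its model to a fixed anchor. In their experiments this also lowers the barriers between clients, even from different initializations. They call this *transitivity* and build FedGuCci on it. Their theorems, however, assume two-layer networks drawn uniformly from a cube centered at the anchor. They leave open why training should bring independent deep networks into one convex low-loss region.

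We answer this question for well-trained anchors, under the conditions listed in the abstract. Transitivity fails as a property of the landscape, but it holds as an implicit bias of the connectivity loss. Our contributions are as follows.

- **Alignment.** Gradient flow from a connected model of norm $O(\|z\|)$, where $z$ is the anchor, enters a cone around the anchor's direction and stays there (Theorem 3.6). The cone's angle can be arbitrarily close to the heterogeneity angle, which is zero for a converged anchor trained on the same data.
- **Transitivity.** All pairwise and group barriers on the pooled training data then vanish, at a rate independent of the number of models (Corollary 3.7). Overparameterization is not required.
- **Arbitrary initialization.** With a logarithmic connectivity weight, a warm-up connects every model in a fixed ball to every sufficiently trained anchor (Theorem 4.1).

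Section 2 gives the setting and earlier work. Section 3 states the transitivity results, and Section 4 presents the warm-up. Section 5 concludes, and Appendix A contains the proofs.

## 2 Preliminaries and Related Works

### 2.1 Preliminary of Training with an Anchor

There are finitely many clients, with finite datasets $\mathcal D_i$ and pooled data $\mathcal D=\bigcup_i\mathcal D_i$. A network $f_w$, $w\in\mathbb R^d$, outputs $N$ logits. Each example $(x_k,y_k)$ and wrong class $c$ define a **margin**
$$q_{kc}(w)=f_w(x_k)_{y_k}-f_w(x_k)_c .$$
We write $j=(k,c)$. The cross-entropy loss of client $i$ is
$$\mathcal L_i(w)=\frac1{|\mathcal D_i|}\sum_{k\in\mathcal D_i}\log\Big(1+\sum_{c\ne y_k}e^{-q_{kc}(w)}\Big),$$
and $\mathcal L$ is the same loss on $\mathcal D$. Given an anchor $z$, the objective of [13] is
$$J_i(w)=\mathcal L_i(w)+\beta\int_0^1\mathcal L_i(p_\alpha)\,d\alpha,\qquad p_\alpha=\alpha w+(1-\alpha)z. \tag{1}$$

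Put $\pi_j=-\partial\mathcal L_i/\partial q_j>0$. A *gradient* of $\mathcal L_i$ at $p$ is any vector $-\sum_j\pi_j(p)h_j$ with $h_j$ in the Clarke subdifferential $\partial q_j(p)$. A **gradient flow** of $J_i$ is a locally absolutely continuous curve satisfying, for almost every $t\ge0$,
$$\dot w=-g_1-\beta\bar g,\qquad \bar g=\int_0^1\alpha g_\alpha\,d\alpha. \tag{2}$$
Here $g_\alpha$ is a gradient of $\mathcal L_i$ at $p_\alpha$, with all choices measurable in $\alpha$. This includes every Clarke subgradient flow of $J_i$ [4]. Our results hold for every solution of (2).

### 2.2 Preliminary of Linear Mode Connectivity

The loss barrier of two models is the largest excess of $\mathcal L$ over its chord on their segment. The group barrier of $w_1,\dots,w_K$ is [13]
$$B_{\rm loss}=\mathcal L\Big(\frac1K\sum_kw_k\Big)-\frac1K\sum_k\mathcal L(w_k).$$
Both are at most the maximum of $\mathcal L$ on the convex hull of the models, which is the quantity we bound. Accuracy barriers measure the corresponding relative drop in accuracy.

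### 2.3 Most Related Works

**LMC and anchors.** Losses averaged along paths appear in [9, 16, 23]. Ferbach et al. [7] prove LMC after permutation at large width. Sharma et al. [20] study simultaneous connectivity of several models, and [14, 21] study star-shaped solution sets. Bürgin et al. [3] analyze LMC without permutations when the architecture is modified to break symmetry. Zhang et al. [24] prove connectivity along possibly curved paths for wide two-layer networks under optimizer-induced constraints. The closest results are Theorems 3.5 and 3.8 of [13], described above. We know of no earlier analysis of the implicit bias of (1).

**Implicit bias.** Lyu and Li [15] and Ji and Telgarsky [12] analyze plain cross-entropy training of homogeneous networks after the data are fitted. We adopt their setting and their use of Euler's identity. Polynomially tailed losses are known to have a different bias [17] and to retain the effect of example weights [22]. This is relevant because an affine margin $a+\alpha b$ gives
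$$\int_0^1e^{-a-\alpha b}\,d\alpha\sim e^{-a}/b\qquad(b\to\infty).$$
The connectivity loss thus resembles a polynomially tailed loss weighted by the anchor's own losses. Our proofs do not assume that margins are affine along the segment.

**Nonsmooth tools.** We use the chain rule of Davis et al. [5]. Assumption 3.4 is a form of approximate concavity [18]. Lemma A.3 adapts the Sard-type argument for conservative gradients [2] and Pauwels's parametric optimality formula [19].

## 3 Transitivity of Connectivity under Training

### 3.1 The Landscape Is Not Transitive

**Proposition 3.1.** *There are a two-layer ReLU network and a dataset with the following property. For every $R>0$ there are maximum-margin models $z,w_1,w_2$ of norm $R$ such that $\mathcal L\le e^{-R^2/8}$ on $[z,w_1]\cup[z,w_2]$, while $\mathcal L((w_1+w_2)/2)=\log2$. Plain gradient flow only rescales $w_1$ and $w_2$.*

So being connected to an anchor does not suffice, even if the anchor is optimal. The example satisfies the assumptions below, so training with (1) removes its barrier when $R$ and $\beta$ are large enough.

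### 3.2 Alignment with the Anchor

**Assumption 3.2 (Homogeneous network).** For each input, the logits are locally Lipschitz, semialgebraic, and positively homogeneous in $w$ of an integer degree $L\ge1$.

This covers bias-free fully connected and convolutional networks with ReLU, leaky ReLU or squared ReLU activations, and with max or average pooling.

**Assumption 3.3 (Well-trained anchor).** The anchor $z$ belongs to a sequence with $R:=\|z\|\to\infty$ and $z/R\to u$. Every margin of the pooled data is positive at $u$.

"For late anchors" means for all sufficiently late members of this sequence. Note that $R^L$ is of order $\log(1/\mathcal L_i(z))$.

**Assumption 3.4 (No convex kink at the anchor).** Let $q_j$ be a margin whose value at $u$ is smallest among those of some client. For every $\varepsilon>0$, all $p,p'$ in some neighborhood of $u$ satisfy
$$q_j(p')\le q_j(p)+\langle h,p'-p\rangle+\varepsilon\|p'-p\|\qquad\text{for all }h\in\partial q_j(p).$$

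This is automatic for $C^1$ networks. For deep ReLU networks it holds if no preactivation of these examples vanishes at $u$. For two-layer ReLU networks it holds unless a neuron with zero preactivation has a strictly positive coefficient in such a margin. The assumption is local at $u$, and the clients may cross arbitrary kinks elsewhere.

**Definition 3.5 (Data heterogeneity).** Let
$$\Gamma=\max_i\ \limsup_{R\to\infty}\ \min_g\angle(z,-g),$$
where $g$ ranges over the gradients of $\mathcal L_i$ at $z$. Put $\mathcal K_\varphi=\{p\ne0:\angle(p,u)\le\varphi\}$. Let $\Theta>0$ be the supremum of the $\varphi<\pi/2$ for which all pooled margins are positive on $\mathcal K_\varphi$.

Suppose that all clients hold the pooled data. Then $\Gamma=0$ if the anchors are stationary points of the loss with weight decay.

Anchors can also come from plain gradient flow. For binary classification, suppose the summed loss falls below $\log 2$. Then the iterates satisfy Assumption 3.3, and $\Gamma=0$ along a sequence of times [12, 15]. If the network has locally Lipschitz gradients, this holds along every sequence of times tending to infinity [12, Theorem 4.1]. In that case *every gradient-flow anchor that reaches this loss satisfies all our assumptions*.

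**Theorem 3.6 (Alignment).** *Let Assumptions 3.2–3.4 hold, and fix $A\ge1$ and $\varphi$ with $\Gamma<\varphi<\Theta$. There are constants $b_0,C_0$ such that the following holds for late anchors. Let $w(t)$ be a gradient flow of $J_i$ with $\|w(0)\|\le AR$, and suppose that*

*(a) $\beta\ge b_0R^L$ and $J_i(w(0))\le\beta R^{-L-1}$.*

*Put $T_i=C_0R^{L+2}/(\beta\mathcal L_i(z))$. Then*
$$\angle(w(t),u)\le\varphi\quad\text{and}\quad\|w(t)\|\ge R\,(t/T_i)^{1/3}\qquad\text{for all }t\ge T_i .$$
*If $w(0)=z$, the angle bound holds for all $t\ge0$.*

*If the margins are $C^1$, condition (a) may be replaced by*

*(b) $\beta>0$ and $\zeta>0$ are any fixed constants, and $J_i(w(0))\le e^{-\zeta R^L}$.*

*In case (b), the constants and the meaning of "late" may depend on $\beta$ and $\zeta$.*

The bound on $J_i(w(0))$ is the premise of transitivity: at one moment, the client is connected to the anchor. The client may then still be far from the anchor and use entirely different neurons, as in Proposition 3.1. Its norm grows without bound, yet the fixed anchor determines its direction up to the angle $\varphi$.

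### 3.3 Transitivity of Group Connectivity

**Corollary 3.7.** *Take any number $K$ of runs satisfying the hypotheses of Theorem 3.6 with the same anchor. Let $s\ge1$, and stop each run of client $i$ at any time $t\ge sT_i$. Then every $\bar w$ in the convex hull of the resulting models classifies all of $\mathcal D$ correctly, and*
$$\mathcal L(\bar w)\le N\exp(-cR^Ls^{L/3}),$$
*where $c>0$ does not depend on $K$, $R$ or $s$. Hence all pairwise and group loss barriers obey this bound, and all accuracy barriers are zero.*

*Suppose also that $\Gamma=0$, and consider a test distribution on which $f_u$ almost surely has a unique largest logit. Given $\delta>0$, one can choose $\varphi$ so that, on a set of inputs of probability at least $1-\delta$, every model in the hull predicts as $f_u$ does.*

**Remark 3.8 (Client drift).** In a FedGuCci round with one anchor, every client starts at the global model $z$. The initial bound in (a), or in (b) with small $\zeta$, is then automatic. Under the remaining hypotheses, Theorem 3.6 bounds the angular drift by $\varphi$ *for every length of local training*. Every weighted average of the local models keeps zero training error.

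**Proposition 3.9 (The angle is attained).** *For every $\Gamma\in(0,\pi/2)$ there is a linear problem with two clients, heterogeneity $\Gamma$ and $\Theta=\pi/2-\Gamma$, in which the flows from $z$ satisfy $\angle(w(t),u)\to\Gamma$. If $\Gamma>\Theta$, each client eventually misclassifies the other's data.*

## 4 Method: Connecting from Every Initialization

It remains to reach the premise of Theorem 3.6. For $\rho>0$, let $J_i^\rho$ be (1) with every margin replaced by
$$q_j^\rho(p)=q_j(p)-\rho\|p\|^L.$$
Equivalently, the true-class logit is lowered by $\rho\|p\|^L$. The **warm-up** runs gradient flow on $J_i^\rho$ until $J_i^\rho\le\beta R^{-L-1}$. The client then switches to the original objective $J_i$.

**Theorem 4.1 (Global connection).** *Let Assumptions 3.2 and 3.3 hold, and let $\gamma_*$ be the smallest pooled margin at $u$. For all but finitely many $\rho\in(0,\gamma_*)$, and every $r_0>0$, there are constants $b_1,C_1$ with the following property. For late anchors and $\beta\ge b_1R^L$, every warm-up with $\|w(0)\|\le r_0$ stops by time $C_1R^{L+1}/\beta$, at a point of norm at most $C_1\log R$.*

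In particular, every sufficiently small $\rho>0$ is allowed. Since $J_i\le J_i^\rho$ and $C_1\log R\le R$ for late anchors, the warm-up ends at a point where Theorem 3.6(a) applies with $A=1$. This gives the end-to-end result.

**Corollary 4.2.** *Let Assumptions 3.2–3.4 hold, let $\Gamma<\varphi<\Theta$, and fix $\rho,r_0$ as in Theorem 4.1. Take a late anchor and $\beta\ge\max(b_0,b_1)R^L$. Start any number of runs anywhere in the ball of radius $r_0$, and let each perform the warm-up and then train on (1). Then the conclusions of Corollary 3.7 hold, with time counted from the end of the warm-up.*

The term $\rho\|p\|^L$ is needed because a model can otherwise make a barrier thinner without removing it.

**Proposition 4.3.** *There are a smooth network and anchors satisfying Assumptions 3.2–3.4 with $\Gamma=0$, and a fixed initialization, with the following property. For late anchors and every $\beta>0$, gradient flow on (1) keeps a point of loss $\log2$ on $[z,w(t)]$ at all times.*

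## 5 Conclusion

Under our assumptions, the connectivity loss makes LMC transitive because it pulls each model's weight direction toward the anchor's. When $\Gamma=0$, the models approximately reproduce the anchor up to scale, including its ordering of neurons. Long training therefore gains connectivity at the cost of diversity.

The results concern gradient flow, homogeneous networks and one anchor that already fits the pooled data. How late the anchor must be depends on the network and the data, and we do not quantify it. Several anchors, and early rounds in which the anchor still makes errors, are not covered.

# Appendix

## A Proof

### A.1 Notation and basic facts

There are finitely many clients, so it suffices to treat one. Write $F=\mathcal L_i$, $J=J_i$, $n=|\mathcal D_i|$ and $m(p)=\min_jq_j(p)$. The letter $c$ denotes positive constants independent of $R$, $w$ and $t$.

Homogeneity gives a constant $G$ such that, for $h\in\partial q_j(p)$,
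$$|q_j(p)|\le G\|p\|^L,\qquad\|h\|\le G\|p\|^{L-1},\qquad\langle h,p\rangle=Lq_j(p).$$
The last relation is Euler's identity [12, Lemma C.1].

If $\ell_k$ is the loss of example $k$, then $\sum_j\pi_j=\frac1n\sum_k(1-e^{-\ell_k})$. Therefore
$$\frac F{1+nF}\le\sum_j\pi_j\le\min(F,1),\qquad\frac1n\log(1+e^{-m})\le F\le Ne^{-m}. \tag{3}$$
For every gradient $g$ of $F$ at $p$, it follows that
$$\|g\|\le G\|p\|^{L-1}\min(F(p),1),\qquad F(p)\ge\frac1{2n}e^{-G\|p\|^L}. \tag{4}$$
Define $E(p)=-\langle g,p\rangle=L\sum_j\pi_jq_j$, which does not depend on the choice of $g$. When $m\ge0$,
$$E\ge\frac{LmF}{1+nF}. \tag{5}$$
In particular, $E/F\to\infty$ uniformly as $F\to0$.

For a set $I$ of margins, put $Z=\sum_{j\in I}e^{-q_j}$ and $\omega_j=e^{-q_j}/Z$. Jensen's inequality gives
$$Z(p')\ge Z(p)\exp\Big(-\sum_{j\in I}\omega_j(p)\big(q_j(p')-q_j(p)\big)\Big). \tag{6}$$

We use the following **chain rule** [5, Theorem 5.8]. If $q$ is locally Lipschitz and semialgebraic and $p(t)$ is absolutely continuous, then for almost every $t$,
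$$(q\circ p)'(t)=\langle h,p'(t)\rangle\quad\text{for all }h\in\partial q(p(t)).$$
Apply it to $t\mapsto p_\alpha(t)$ for each $\alpha$ and use Fubini's theorem, as in [11]. Every flow (2) then satisfies $\frac d{dt}J=-\|\dot w\|^2$ almost everywhere.

Finally, set
$$r=\|w\|,\qquad D=\|w-z\|,\qquad\theta=\frac{w-z}D,\qquad x=\frac{\langle w,z\rangle}R,$$
$$\mathcal C=\int_0^1F(p_\alpha)\,d\alpha,\qquad S=\int_0^1\alpha\,(E-2F)(p_\alpha)\,d\alpha .$$
If $D=0$, let $\theta$ be any unit vector.

### A.2 Two identities and a moment inequality

**Lemma A.1.** *We have $-\langle\bar g,w-z\rangle=\mathcal C-F(w)$ and $-\langle\bar g,z\rangle=S+F(w)$.*

*Proof.* Put $\phi(\alpha)=F(p_\alpha)$. By the chain rule, $\phi'=\langle g_\alpha,w-z\rangle$ almost everywhere. Hence $\langle\bar g,w-z\rangle=\int\alpha\phi'=F(w)-\mathcal C$. Since $z=p_\alpha-\alpha(w-z)$,
$$-\langle\bar g,z\rangle=\int\alpha E(p_\alpha)+\int\alpha^2\phi'=\int\alpha E(p_\alpha)+F(w)-2\int\alpha\phi.\qquad\square$$

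Thus the velocity $-\bar g$ increases $x$ at rate at least $S/R$, and increases $D$ at rate at most $\mathcal C/D$. The next lemma compares the two rates.

**Lemma A.2.** *Let Assumptions 3.2–3.4 hold, and let $0<\lambda_0<\cos\Gamma$. For every sufficiently small $\sigma>0$ there are $\tau,c>0$ such that the following holds for late anchors. Suppose $F\le\tau$ on $[z,w]$, and put $\tilde D=\max(D,\sigma R)$. Then*
$$S\ge cF(z)R^{2-L}/\tilde D^2, \tag{7}$$
$$S/R\ge\lambda_0\,\mathcal C/D\qquad\text{if }D\ge\sigma R. \tag{8}$$

*Proof.* Let $\gamma=m(u)$ and $I=\{j:q_j(u)=\gamma\}$. Use $Z$ and $\omega_j$ for this set, with $\omega_j=0$ outside it. Choose $\varepsilon>0$ with
$$L(\gamma-2\varepsilon)>\lambda_0\,(L\gamma/\cos\Gamma+3\varepsilon). \tag{9}$$
Take $\sigma<1$ so small that three things hold within distance $2\sigma$ of $u$: Assumption 3.4 holds with this $\varepsilon$; all margins are at least $\gamma-\varepsilon$; and margins outside $I$ exceed those in $I$ by a fixed amount.

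By homogeneity, uniformly on $U=\{p:\|p-z\|\le\sigma R\}$ and for late anchors,
$$nF=(1+o(1))Z,\qquad\pi_j/F=\omega_j+o(1),\qquad E-2F\ge L(\gamma-2\varepsilon)R^LF. \tag{10}$$
By (5), we can choose $\tau$ so that $F\le\tau$ implies $E-2F\ge F/\sigma$. The integrand of $S$ is then nonnegative.

*Proof of (7).* Restrict the integral to $\alpha\le R^{1-L}/\tilde D$. There $\|p_\alpha-z\|\le R^{1-L}$, so $p_\alpha\in U$. By (4), $\log F$ is $G(2R)^{L-1}$-Lipschitz on $U$, so $F(p_\alpha)\ge cF(z)$. Now (10) gives (7).

*The loss cannot fall too fast near the anchor.* For $p\in U$, write $\bar h(p)=\sum_j\omega_j(p)h_j$ with $h_j\in\partial q_j(p)$. At $z$, choose the $h_j$ from a gradient $g$ attaining the minimum in Definition 3.5. Then
$$\|g\|R\cos\angle(z,-g)=E(z)=(L\gamma+o(1))R^LF(z).$$
Together with (10), this gives $\|\bar h(z)\|\le(L\gamma/\cos\Gamma+o(1))R^{L-1}$.

By (6) and Assumption 3.4, all $p,p'\in U$ satisfy
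$$Z(p')\ge Z(p)\exp\big(-\langle\bar h(p),p'-p\rangle-\varepsilon R^{L-1}\|p'-p\|\big).$$
Apply this to $z$ and $z+s\theta$ in both orders, and multiply. The result is
$$\langle\bar h(z+s\theta),\theta\rangle\le\langle\bar h(z),\theta\rangle+2\varepsilon R^{L-1}\qquad(0<s\le\sigma R).$$
Regard $Z,F,E$ as functions of $s$ along this ray. For almost every $s\in[0,\sigma R]$ we obtain
$$Z'\ge-\kappa Z,\qquad\kappa=(L\gamma/\cos\Gamma+3\varepsilon)R^{L-1}.$$

*Proof of (8).* Let $\psi(s)=\min(s,\sigma R-s)$. Integrating by parts on $[0,\sigma R]$ gives $\int\psi'Z=-\int\psi Z'\le\kappa\int sZ$. Hence
$$\int_0^{\sigma R}Z=\int_0^{\sigma R}\psi'Z+2\int_{\sigma R/2}^{\sigma R}Z\le\Big(\kappa+\frac4{\sigma R}\Big)\int_0^{\sigma R}sZ.$$
Since $4/(\sigma R)=o(\kappa)$, relations (9) and (10) imply
$$\int_0^{\sigma R}s(E-2F)\,ds\ge\lambda_0R\int_0^{\sigma R}F\,ds .$$
On $[\sigma R,D]$, the choice of $\tau$ gives $s(E-2F)\ge RF$ pointwise. Adding the two ranges yields $D^2S\ge\lambda_0RD\,\mathcal C$. $\square$

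### A.3 Proof of Theorem 3.6

Choose $\Gamma<\varphi_1<\varphi_2<\varphi$. Put $\lambda=\cos\varphi_1$, fix $\lambda_0\in(\lambda,\cos\Gamma)$, and let $2\eta=1-\lambda/\lambda_0$. By compactness, all pooled margins are at least $\mu\|p\|^L$ on $\mathcal K_\varphi$, for some $\mu>0$. Choose $\Lambda\ge1$ with
$$\lambda-5A/\Lambda\ge\cos\varphi_2,\qquad\mu\Lambda^L\ge2G,$$
and set $b_0=2G\Lambda^{L-1}$. Finally, take $\sigma\le1-\lambda$ small enough for Lemma A.2 and, in case (b), for Step 3 below.

The Lyapunov function is
$$V=x-\lambda\tilde D .$$
Initially $V\ge-3AR$. Steps 1–3 show that $V$ is nondecreasing as long as $V>-4AR$, and therefore for all time. Since $J$ is nonincreasing, both cases give $\mathcal C\le R^{-L-1}$ throughout.

**Step 1: the whole segment has small loss.** If $r\le\Lambda R$, then by (4), $\log F(p_\alpha)$ is $O(R^L)$-Lipschitz in $\alpha$. Therefore
$$\max_\alpha F(p_\alpha)=O(R^L)\,\mathcal C=O(1/R). \tag{11}$$
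If $r\ge\Lambda R$, then $V>-4AR$ gives $x\ge\lambda r-5AR\ge r\cos\varphi_2$. Since $z/R\to u$,
$$r\ge\Lambda R\quad\Longrightarrow\quad w\in\mathcal K_\varphi. \tag{12}$$
The segment then lies in the convex set $\mathcal K_\varphi$, and its points have norm at least $R\cos\varphi$. Its loss is thus at most $Ne^{-cR^L}$. In both ranges Lemma A.2 applies.

**Step 2: the connectivity term.** Let $\chi=\mathbf 1\{D>\sigma R\}$. Almost everywhere,
$$\dot V=\langle\dot w,\ z/R-\lambda\chi\theta\rangle .$$
By Lemma A.1 and (8), the term $-\beta\bar g$ of (2) contributes at least $\beta(2\eta S+F(w))/R$ to each of $\dot V$ and $\dot x$.

**Step 3: the cross-entropy term.** We show that $-g_1$ contributes at least $-\beta(\eta S+F(w))/R$ to each. Both contributions are at least $-2\|g_1\|$.

*Suppose $r\ge\Lambda R$.* By (3), (4) and (12), $\|g_1\|\le GNr^{L-1}e^{-\mu r^L}$. By (4), (7) and the choice of $\Lambda$, we have $S\ge ce^{-\mu r^L/2}R^{2-L}/r^2$. Hence $\|g_1\|=o(S/R)$ uniformly. This suffices because $\beta$ is bounded below.

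*Suppose $r\le\Lambda R$, in case (a).* Then $2\|g_1\|\le2G(\Lambda R)^{L-1}F(w)\le\beta F(w)/R$.

*Suppose $r\le\Lambda R$, in case (b).* Here $F(w)\le e^{-\zeta R^L}$, so (3) and (5) give $E(w)\ge\frac\zeta4R^LF(w)$. Put $\xi=-\langle g_1,\theta\rangle/F(w)$. Since $z=w-D\theta$, the contribution to $\dot V$ equals
$$E(w)/R-(D/R+\lambda\chi)\,\xi F(w).$$
The contribution to $\dot x$ is the same expression with $\chi=0$.

Let $\varepsilon_1=\zeta/(4(\Lambda+2))$. Both contributions are nonnegative if $\xi\le\varepsilon_1R^{L-1}$. They are also nonnegative if $D\le\sigma R$, provided $\sigma G2^{L-1}\le\zeta/4$.

In the remaining case, $\xi>\varepsilon_1R^{L-1}$ and $p'=w-\sigma R\theta$ lies on the segment. Each $\nabla q_j$ is uniformly continuous on the ball of radius $\Lambda+1$. For small $\sigma$, homogeneity therefore gives
$$q_j(p')\le q_j(w)-\sigma R\langle\nabla q_j(w),\theta\rangle+\varepsilon_1\sigma R^L/4 .$$
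Apply (6) with $I$ the set of all the client's margins. By (11), on the segment we have $nF=(1+o(1))Z$ and $\pi_j/F=\omega_j+o(1)$. Thus
$$F(p')\ge\tfrac12F(w)\,e^{\varepsilon_1\sigma R^L/2}.$$
By (11) and (8), $F(p')=O(R^L)S$. So again $\|g_1\|=o(S/R)$.

**Step 4: conclusion.** We have shown that
$$\min(\dot V,\dot x)\ge\eta\beta S/R\ge c\beta F(z)R^{1-L}/\tilde D^2 .$$
Hence $V\ge-3AR$ for all time, and $Y=x+3AR$ satisfies $Y\ge\lambda\tilde D>0$. It follows that $Y^2\dot Y\ge c\beta F(z)R^{1-L}$, and so
$$Y(t)^3\ge c\beta F(z)R^{1-L}\,t .$$
For large $C_0$, this gives $Y\ge(\Lambda+3A)R(t/T_i)^{1/3}$. For $t\ge T_i$ we obtain $r\ge x\ge\Lambda R(t/T_i)^{1/3}$, and (12) gives the angle bound.

If $w(0)=z$, then $V(0)=R-\lambda\sigma R\ge\lambda R$. Thus $x\ge\lambda(R+D)\ge\lambda r$ at all times. This means $\angle(w,z)\le\varphi_1$, so $w\in\mathcal K_\varphi$. $\square$

### A.4 Proof of Corollary 3.7

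All the models lie in the convex set $\mathcal K_\varphi$ and have inner product at least $Rs^{1/3}\cos\varphi$ with $u$. The same holds for $\bar w$. Its pooled margins are therefore at least $\mu(R\cos\varphi)^Ls^{L/3}$, and (3), applied to $\mathcal L$, gives the bound.

If $f_u$ has a unique largest logit on an input, continuity and homogeneity make the prediction on that input constant over $\mathcal K_\varphi$ for small $\varphi$. As $\varphi\downarrow0$, the sets of inputs with constant prediction thus increase to a set of probability one. $\square$

### A.5 Proof of Theorem 4.1

We first identify the exceptional values of $\rho$. For a unit vector $v$ with $\langle v,u\rangle\ge0$, and for $s\ge0$, put
$$H_\rho(v,s)=\Big\{h\in\operatorname{conv}\bigcup_{j:\,q_j^\rho(v+su)=0}\partial q_j^\rho(v+su)\ :\ s\langle h,u\rangle=0\Big\}.$$
Call $\rho$ a *pass level* if $0\in\operatorname{conv}\bigcup_{s\ge0}H_\rho(v,s)$ for some such $v$.

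**Lemma A.3.** *There are finitely many pass levels.*

*Proof.* The graphs of the $\partial q_j$ are semialgebraic. By Carathéodory's theorem and quantifier elimination, so is the set of pass levels. If this set is infinite, it contains an interval.

By semialgebraic choice [10], on that interval we may select semialgebraic functions $v(\rho)$, $s_l(\rho)$ and $h_l(\rho)\in H_\rho(v,s_l)$, for $0\le l\le d$, with $0\in\operatorname{conv}\{h_l\}$. Put $p_l=v+s_lu$, so that $\|p_l\|\ge1$. After shrinking the interval, $v$ and the $s_l$ are $C^1$, each $s_l$ is identically zero or everywhere positive, and each set $I_l=\{j:q_j^\rho(p_l)=0\}$ is constant.

For $j\in I_l$, differentiate $q_j(p_l)=\rho\|p_l\|^L$ in $\rho$. By the chain rule, for almost every $\rho$,
$$\langle h,p_l'\rangle=\|p_l\|^L\ge1\qquad\text{for all }h\in\partial q_j^\rho(p_l).$$
The same holds for the convex combination $h_l$. Also $s_l'\langle h_l,u\rangle=0$. Hence $\langle h_l,v'\rangle\ge1$ for every $l$, which contradicts $0\in\operatorname{conv}\{h_l\}$. $\square$

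Fix $\rho\in(0,\gamma_*)$ that is not a pass level for any client. For the rest of this subsection, all notation refers to the shifted margins $q_j^\rho$, and we drop the superscript. These margins are homogeneous, semialgebraic, locally Lipschitz and positive at $u$. Section A.1 and Lemma A.1 therefore apply.

Set $b_1=4G$, $\tilde J=J/\beta=\mathcal C+F(w)/\beta$ and $g=\bar g+g_1/\beta$. If $r\le\sqrt R$, then $R/2\le D\le2R$. Lemma A.1 and (4) then give
$$\langle g,w-z\rangle\ge F(w)/2-\mathcal C. \tag{13}$$

**Lemma A.4.** *For every $M>0$ there is $c>0$ such that the following holds for late anchors and all $\beta\ge b_1R^L$. If*
$$r\le\sqrt R,\qquad x\ge-r_0-1,\qquad\tilde J\le M/R,$$
*then every choice of $g$ satisfies $\|g\|\ge c\tilde J$.*

*Proof.* Otherwise there is a sequence of such configurations with $R\to\infty$ and $\|g\|=o(\tilde J)$. We pass to subsequences freely, and show that $\rho$ is a pass level.

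If $r$ stays bounded, then $F(w)\ge c$. By (13), $\|g\|\ge c/R$, a contradiction. So $r\to\infty$. We may assume that $\hat w=w/r$ converges to a unit vector $v$, and the bound on $x$ gives $\langle v,u\rangle\ge0$. Also $\hat e=(z-w)/D\to u$.

Parametrize the segment by $p(s)=r(\hat w+s\hat e)$ for $0\le s\le D/r$, so that $\alpha=1-rs/D$. Let $\nu$ be $r/D$ times Lebesgue measure on this interval, plus an atom of mass $1/\beta$ at zero. Then
$$\tilde J=\int F\,d\nu,\qquad g=-r^{L-1}\int\alpha\sum_j\pi_jh_j\,d\nu,\qquad h_j\in\partial q_j(\hat w+s\hat e).$$

*Large $s$ is negligible.* There are constants $\gamma'>0$ and $s_0\ge1$ such that $q_j(\hat w+s\hat e)\ge\gamma's^L$ for all $s\ge s_0$, and $\gamma's_0^L\ge2^LG+1$. For $s\ge s_0$ we have $F\le Ne^{-\gamma'r^Ls^L}$. For $s\le1$ we have $F\ge e^{-2^LGr^L}/(2n)$. Consequently the range $s>s_0$ contributes $o(\tilde J)$ to both integrals, and $(r/D)F(p(s_0))=o(\tilde J)$.

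*The limiting margins are nonnegative.* The arclength integral of $F$ over the segment is $D\mathcal C\le2M$. Every subsegment of length one thus contains a point with $F\le2M$. By (4), $F$ is $O(r^{L-1})$-Lipschitz on the ball of radius $(s_0+2)r$. Hence $F(p(s))=O(r^{L-1})$ for $s\le s_0$. Since $nF(p(s))\ge-r^Lq_j(\hat w+s\hat e)$, we conclude that
$$q_j(v+su)\ge0\qquad(0\le s\le s_0). \tag{14}$$
The same bound on $F$, together with (3), gives
$$W:=r^{L-1}\int_{[0,s_0]}\sum_j\pi_j\,d\nu\ge c\tilde J .$$

*A limiting measure.* Sample $(j,s)$ with $s\le s_0$ from the probability measure $r^{L-1}\pi_j\,d\nu/W$. The laws of $(j,s,h_j)$ are supported in a fixed compact set, so along a subsequence they converge weakly. Write $\mathbb E$ for expectation under the limit law of $(j,s,h)$.

Clarke subdifferentials have closed graphs, so $h\in\partial q_j(v+su)$ almost surely. Since $\alpha\to1$ uniformly on $[0,s_0]$ and $\|g\|=o(W)$,
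$$\mathbb E\,h=0. \tag{15}$$

Let $\psi\in C^1[0,s_0]$ with $\psi(0)=0$. The chain rule gives $\frac d{ds}F(p(s))=-r^L\sum_j\pi_j\langle h_j,\hat e\rangle$ almost everywhere. Integrating by parts,
$$r^{L-1}\int_{[0,s_0]}\psi\sum_j\pi_j\langle h_j,\hat e\rangle\,d\nu=\frac1D\Big(\int_0^{s_0}\psi'F\,ds-\psi(s_0)F(p(s_0))\Big)=O(\tilde J/r).$$
Divide by $W$ and pass to the limit:
$$\mathbb E\big[\psi(s)\langle h,u\rangle\big]=0. \tag{16}$$

By Euler's identity, (15), and (16) with $\psi(s)=s$,
$$L\,\mathbb E\,q_j(v+su)=\mathbb E\langle h,v+su\rangle=0 .$$
By (14), $q_j(v+su)=0$ almost surely. By (16), $\langle\mathbb E[h\mid s],u\rangle=0$ almost surely on $\{s>0\}$. Hence $\mathbb E[h\mid s]\in H_\rho(v,s)$ almost surely.

The mean of a bounded random vector in $\mathbb R^d$ lies in the convex hull of any set that contains the vector almost surely. So (15) shows that $\rho$ is a pass level, a contradiction. $\square$

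*Proof of Theorem 4.1.* Consider the segment from $w(0)$ to $z$. At distance $s$ from $w(0)$, all margins are at least $cs^L$ once $s$ exceeds a constant depending on $r_0$. Before that, $F$ is bounded. Thus $\tilde J(w(0))\le M/R$ for a constant $M$.

Let $t_*$ be the first time at which $\tilde J\le R^{-L-1}$, or $r=\sqrt R$, or $x=-r_0-1$. Before $t_*$, Lemma A.4 applies and $\dot w=-\beta g$. Therefore
$$-\frac d{dt}\log\tilde J=\frac{\beta\|g\|^2}{\tilde J}\ge c\|\dot w\|\ge c^2\beta\tilde J .$$
This gives $\frac d{dt}(1/\tilde J)\ge c^2\beta$, so $t_*\le R^{L+1}/(c^2\beta)$. It also gives
$$\int_0^{t_*}\|\dot w\|\,dt=O(\log R),\qquad\beta\int_0^{t_*}\tilde J\,dt=O(\log R).$$
In particular $r(t_*)=O(\log R)<\sqrt R$.

By (13), $\frac d{dt}D^2\le2\beta\tilde J$. Since $2Rx=R^2+r^2-D^2$,
$$x(t_*)\ge x(0)-\frac{r_0^2+O(\log R)}{2R}>-r_0-1 .$$
So $\tilde J(w(t_*))\le R^{-L-1}$, and the warm-up stops at $t_*$. $\square$

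### A.6 The examples

All three examples are binary problems with logits $(f_w,0)$. An example with margin $q$ has loss $\log(1+e^{-q})$.

*Proof of Proposition 3.1.* Let $f_w(x)=\sum_{l=1}^4a_l\max(b_lx,0)$, with data $(1,+1)$ and $(-1,-1)$. List the weights by neurons $(a_l,b_l)$, put $\mathbf e=(1,1)$, and take
$$z=\tfrac R2(\mathbf e,-\mathbf e,0,0),\qquad w_1=\tfrac R2(0,0,\mathbf e,-\mathbf e),\qquad w_2=-w_1 .$$
Each model has both margins equal to $R^2/4$. This is optimal, because the two margins sum to at most $\sum_l|a_lb_l|\le\|w\|^2/2$.

On either segment from $z$, both margins equal $(\alpha^2+(1-\alpha)^2)R^2/4\ge R^2/8$. The midpoint of $w_1$ and $w_2$ is zero. Under plain gradient flow, zero neurons stay zero, and the two active neurons grow radially at equal rates.

The last observation also shows that $\Gamma=0$. Assumption 3.4 holds because the active neurons are smooth near $u$, and the Lipschitz constants of the zero neurons tend to zero near $u$. $\square$

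*Proof of Proposition 3.9.* Take $f_w(x)=\langle w,x\rangle$ in the plane and $z=(R,0)$. Give the two clients the single positive examples $x_\pm=(\cos\Gamma,\pm\sin\Gamma)$. The heterogeneity is $\Gamma$, and $\Theta=\pi/2-\Gamma$.

Each flow has the form $z+s(t)x_\pm$, where $\dot s$ is a positive continuous function of $s$. Hence $s\to\infty$, and the direction tends to $x_\pm$. If $\Gamma>\Theta$, then $\langle x_+,x_-\rangle=\cos2\Gamma<0$. $\square$

*Proof of Proposition 4.3.* Take $f_{(a,b)}(x)=a(bx)^2$ and the single example $(1,+1)$. Then $q=ab^2$ and $\pi=1/(1+e^q)$. The anchors $z=(a_z,b_z)=R(1,\sqrt2)/\sqrt3$ are parallel to $\nabla q(z)$, so $\Gamma=0$.

Start at $(a_0,-1)$, where $a_0$ is a large constant. Always $\dot a\ge0$. It suffices to show that $\dot b<0$ whenever $b=-1$ and $a\ge a_0$. Then $b\le-1$ forever, and the segment to $z$ always contains a point with $q=0$.

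The cross-entropy term contributes $2ab\pi<0$ to $\dot b$. For the connectivity term, write $p_\alpha=(a_\alpha,y)$ and $k=b_z+1$, so that $y=b_z-k\alpha$. We have
$$\frac{dq}{d\alpha}=(a-a_z)y^2-2ka_\alpha y,\qquad\int_0^1\alpha\pi\frac{dq}{d\alpha}\,d\alpha=\mathcal C-F(w).$$
Since $\alpha(a-a_z)=a_\alpha-a_z$, the connectivity term's contribution to $\dot b$, multiplied by $k^2/\beta$, equals
$$\int_{-1}^{b_z}(\pi q-F)\,dy-a_z\int_{-1}^{b_z}\pi y^2\,dy+kF(w). \tag{17}$$

Let $a_0,R\to\infty$. The following estimates are uniform in $a\ge a_0$. Put $I_0=\int_{\mathbb R}t^2/(1+e^{t^2})\,dt$. Integration by parts gives $\int_{\mathbb R}\log(1+e^{-t^2})\,dt=2I_0$.

On $|y|\le1$ we have $a_\alpha/a=1+O(1/a+1/R)$. Substituting $t=\sqrt a\,y$ and using dominated convergence,
$$\int_{-1}^1(\pi q-F)\,dy=-(I_0+o(1))a^{-1/2},\qquad\int_{-1}^1\pi y^2\,dy=(I_0+o(1))a^{-3/2}.$$
For $y\ge1$, use $\pi q\le e^{-q/2}$. On $[1,b_z/2]$ we have $q\ge ay^2/3$. On $[b_z/2,b_z]$ we have $q\ge(\alpha a+a_z/2)b_z^2/4$. Together these ranges contribute $o(1/a)$ to $\int\pi q\,dy$.

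So the first integral in (17) is negative. The remaining two terms sum to at most $-cRa^{-3/2}+Re^{-a}$, which is also negative. $\square$
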